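# Viral Learning Need Not Converge When Agents Know Their Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dasaratha–He model of social media, rational agents see $K$ stories, sampled partly by popularity, and endorse those they believe. Popularity converges to a steady state when agents do not know their positions in the arrival order. The case of known positions was left open. We show that convergence extends to this case up to the critical virality weight and, for large samples, no further. Below that weight, every state-symmetric equilibrium converges. For every weight above its large-sample limit and every large $K$, we construct a distribution of initial stories under which equilibrium is unique but never settles. Agents reverse their response to one observation infinitely often, and with probability close to one the popularity share of true stories has no limit. The oscillations are small. We also find the exact exponential rate, as $K$ grows, of the worst-case long-run error with known positions. This rate peaks at the limiting critical weight, where it is less than four times the rate under uniform sampling.

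## 1 Introduction

People who read a news feed usually have some idea of how long its topic has been under discussion. A feed dominated by one side of a question may be weak evidence on the first day and strong evidence a month later. Rational users should therefore read the same feed differently at different dates. Their reading determines what they share, and hence what the feed will mean to the next user.

Does this feedback settle down? There is good reason to expect so. The truth is fixed, each new user is a smaller part of the history, and Bayesian users understand how their predecessors behaved. Yet a change in sharing behavior alters the feeds that arise in both states of nature, and it need not alter them at the same speed. A way of reading the feed could then confirm itself at first and refute itself later.

We study this question in the model of Dasaratha and He (2026), henceforth DH. Each agent receives a private signal about a binary state, samples $K$ earlier signals, and endorses those she thinks are true. A *virality weight* $\lambda$ governs how strongly sampling favors widely endorsed signals. DH prove that *viral accuracy*, the popularity share of true signals, converges almost surely to a steady state. They also show that misleading steady states appear once $\lambda$ reaches a critical weight $\lambda^*_K$. Their agents do not know their positions and all use one strategy. In their footnote 6, DH leave open whether convergence holds without this assumption.

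We show that the answer depends on the same critical weight. If $\lambda<\lambda^*_K$, knowing positions changes nothing in the long run: every equilibrium that treats the two states symmetrically reaches DH's steady state (Proposition 1). As $K$ grows, $\lambda^*_K$ tends to an explicit limit $\lambda_\infty<1$. Our main result is that for every $\lambda>\lambda_\infty$ and every large $K$, convergence fails for some distribution of the initial stories, or *seeds* (Theorem 1). The failure is not caused by equilibrium selection or tie-breaking, since every agent has a unique best response. The seeds are chosen with care, and viral accuracy oscillates within a narrow band.

Without steady states, what can still be said about accuracy? We show that the long-run share of wrong endorsements, in the worst case over all seeds and all equilibria, is $e^{-KI(\lambda)+o(K)}$ for an explicit $I(\lambda)$ (Theorem 2). Above $\lambda_\infty$, our nonconvergent societies supply the matching lower bound. The exponent is largest at $\lambda_\infty$, and even there virality is worth less than making a uniformly sampled feed four times as long.

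The construction sets two feedback effects against each other. A certain observation can come from either of two histories, one in each state. When agents treat it as good news, both histories produce it more often. The history in the good state reacts faster, so this reading initially reinforces itself. The history in the bad state is close to losing stability and eventually reacts more, so the reading is overturned. The same then happens in reverse.

### 1.1 Related Literature

The closest paper is DH. We use their model, and Proposition 1 adapts their proof. The proofs of Theorems 1 and 2 do not rely on their results.

When all past actions are observed, as in Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), public beliefs converge because they form a martingale. With sampled actions, the usual substitute is the improvement principle, which says that an agent does at least as well as a predecessor she could imitate (Banerjee and Fudenberg, 2004; Acemoglu, Dahleh, Lobel, and Ozdaglar, 2011; Smith and Sørensen, 2020). Monzón and Rapp (2014) show that such learning guarantees are robust to position uncertainty under a stationarity condition on sampling.

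The upper bound in Theorem 2 is an improvement argument. It uses a truncated linear rule, similar to the corrected imitation of Zhao (2026). Zhao characterizes complete learning from garbled actions with unbounded private beliefs. Here signals and samples are bounded, learning is incomplete, and we find the exponent of the remaining error.

Cycles are familiar when learners are misspecified (Nyarko, 1991; Bohren and Hauser, 2021). Jin (2026) obtains them under correct specification as well, through selection among observationally equivalent parameters. In Çelen and Kariv (2004), each agent sees only her immediate predecessor, and strong private signals overturn herds infinitely often. In Lévy, Pęski, and Vieille (2024), consensus moves because the state does. In our example the state is fixed, agents are correctly specified, and the equilibrium decision rule reverses at deterministic dates.

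The combination of fast positive and slow negative feedback is the classical mechanism of relaxation and relay oscillators (see Åström, 1995). Our contribution is to make Bayesian best responses produce it. Trapping an urn process near a stable point goes back to Hill, Lane, and Sudderth (1980). Callander and Hörner (2009) show, in a different model, that rational agents may follow a minority.

## 2 Model

The state $\omega\in\{-1,1\}$ has a uniform prior. At each date $t=0,1,2,\dots$, one agent arrives with a conditionally independent private signal $s\in\{-1,1\}$. The signal is *correct*, meaning equal to $\omega$, with probability $q\in(1/2,1)$.

Society keeps a pool of signals, each with a *popularity score*. The pool starts with $n_0\ge K$ seeds. Each seed's correctness and its score, which is at least one, are drawn i.i.d. from a joint distribution $\psi$, independently of $\omega$.

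The arriving agent makes $K\ge2$ independent draws from the pool. Each draw is proportional to popularity with probability $\lambda$ and uniform otherwise. She sees only the realizations of the sampled signals. She *endorses* $C$ of them, where $0<C<K$, and earns one unit for each correct endorsement. Each endorsement raises a score by one. Her own signal then joins the pool with score one.

### 2.1 Discussion and Interpretation

Signals represent news stories, samples represent feeds, and endorsements represent shares. We make one change to DH's model: **each agent knows the date $t$.** Her payoff does not depend on later agents, so we can work with an infinite sequence of agents. Its first $n$ equilibrium strategies form an equilibrium of the society with $n$ agents.

As in DH, the seed distribution is unrestricted and commonly known. In our example, discussion usually begins with well-sorted stories. On rare occasions it begins with one very popular false story.

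### 2.2 Strategies and Equilibrium

An *observation* $(s,k)$ consists of a private signal and the number of positive signals in the sample. A strategy $\sigma$ specifies, possibly at random, how many positive signals to endorse. This number must lie between $L_k=\max\{0,C+k-K\}$ and $U_k=\min\{k,C\}$. Let $e_\sigma(s,k)$ be its expectation divided by $C$.

A strategy is *state symmetric* if it is unchanged by swapping the labels positive and negative. The *majority rule* endorses as many signals as possible from the sample majority, breaking ties by the private signal. An *equilibrium* is a sequence $(\sigma_t)$ in which each strategy is a best response to the earlier ones.

Viral accuracy $x(t)$ is the share of total score held by correct signals when the date-$t$ agent arrives. Let $z(t)$ be the share of the pool that is correct, so that $z(t)\to q$ almost surely. A sampled signal is correct with probability
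$$r(t)=\lambda x(t)+(1-\lambda)z(t).$$
It is positive with probability $p(t)$, which equals $r(t)$ in state $1$ and $1-r(t)$ in state $-1$.

Write $q_1=q$, $q_{-1}=1-q$, and $B_k(p)=\binom Kk p^k(1-p)^{K-k}$. Let $\mathbb E_\omega$ denote expectation in state $\omega$, and define
$$G_t(s,k)=q_s\,\mathbb E_1[B_k(p(t))]-q_{-s}\,\mathbb E_{-1}[B_k(p(t))].\tag{1}$$
At $(s,k)$, the date-$t$ agent's unique best response is $U_k$ if $G_t(s,k)>0$ and $L_k$ if $G_t(s,k)<0$.

Finally, put
$$b=\frac{\lambda C}{C+1},\qquad a=1-b.$$
These are the long-run weights of endorsements and of raw signals in a sample. If $u(t)$ is the share of incorrect endorsements before date $t$, then the law of large numbers gives
$$1-r(t)=a(1-q)+b\,u(t)+o(1)\quad\text{almost surely.}\tag{2}$$
In particular, all limit points of $r(t)$ lie in $[aq,\,1-a(1-q)]$.

## 3 Convergence and Cycles in Equilibrium

### 3.1 Convergence below the Critical Weight

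The *drift* of $p(t)$ in state $\omega$ under strategy $\sigma$ is
$$h^\omega_\sigma(p)=aq_\omega+b\sum_{s,k}q_{\omega s}\,e_\sigma(s,k)B_k(p)-p.$$
Zeros of $h^1_\sigma$ correspond to fixed points of DH's inflow accuracy function. By their Lemma 1, the critical weight $\lambda^*_K$ is the infimum of the weights at which the majority rule's drift $h^1_{\rm maj}$ has a zero in $[0,1/2]$. Let
$$\lambda_\infty=\frac{C+1}{C}\cdot\frac{2q-1}{2q}\in(0,1),$$
which is the weight at which $aq=1/2$.

For $\lambda<\lambda_\infty$, every drift $h^1_\sigma$ is positive on $[0,1/2]$. For $\lambda>\lambda_\infty$ and $p\in(aq,1/2)$, we have $h^1_{\rm maj}(p)\to aq-p<0$ as $K\to\infty$. Hence $\lambda^*_K\ge\lambda_\infty$ and $\lambda^*_K\to\lambda_\infty$.

**Proposition 1.** *Let $0<\lambda<\lambda^*_K$. For any seeds and any equilibrium in state-symmetric strategies, all sufficiently late agents use the majority rule, and $x(t)$ converges almost surely to its unique steady state.*

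### 3.2 Cycles above the Critical Weight

The range of weights in Proposition 1 is asymptotically the best possible.

**Theorem 1.** *Fix $q\in(1/2,1)$, $C\ge1$, and $\lambda\in(\lambda_\infty,1]$. There is $c>0$ such that, for every sufficiently large $K$, some $n_0$ and some finitely supported $\psi$ have the following properties.*

*(a) Equilibrium is unique. It is pure and state symmetric, and every agent has a unique best response.*

*(b) At one fixed observation, agents switch infinitely often between endorsing only positive signals and endorsing only negative signals. The ratio of consecutive switching dates is bounded away from one.*

*(c) With probability at least $1-e^{-cK}$, viral accuracy $x(t)$ does not converge.*

Under the same parameters and seeds, viral accuracy converges almost surely whenever all agents use one state-symmetric strategy (DH, Proposition 2). The cycles thus come from knowledge of the date. By part (b), each spell of behavior occupies a nonvanishing fraction of history. This is why the reversals do not average out in the cumulative scores.

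The example also has an implication for DH's original game. There, a *limit equilibrium* is a limit of symmetric equilibria as the population grows. A *steady state* is a value to which $x(t)$ converges with positive probability, and it is *strictly misleading* if the corresponding limit of $r(t)$ is below $1/2$. The equilibria that DH compute above the critical weight are monotone in $k$ and have one misleading steady state. Neither feature is general.

**Proposition 2.** *With the parameters and seeds constructed for Theorem 1, the game with unknown positions has a limit equilibrium with at least two strictly misleading steady states. For some $k<k'$, agents in this equilibrium endorse only positive signals after sampling $k$ positives and only negative signals after sampling $k'$ positives, whatever their private signals.*

## 4 Consequences for Platforms

A platform may want an accuracy guarantee that holds however a discussion begins. Let $\mathrm{err}_t$ be the expected share of the date-$t$ agent's endorsements that are incorrect. Define
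$$\mathcal E_K(\lambda)=\sup\ \limsup_{t\to\infty}\ \mathrm{err}_t .$$
The supremum is over all $n_0\ge K$, all $\psi$, and all equilibria with known positions, symmetric or not. Write $D(y\|p)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p}$.

**Theorem 2.** *For fixed $q$, $C$, and $\lambda\in[0,1]$,*
$$\lim_{K\to\infty}-\frac1K\log\mathcal E_K(\lambda)=I(\lambda):=D\big(\min\{aq,\tfrac12\}\,\big\|\,a(1-q)\big).$$
*For $\lambda>\lambda_\infty$, the same limit holds with $\mathbb P[r(t)\le1/2]$ in place of $\mathrm{err}_t$.*

To interpret the formula, suppose everyone endorses negative signals. A sampled signal is then positive with probability $a(1-q)$ if this consensus is right, and with probability $aq$ if it is wrong. Above $\lambda_\infty$, the exponent measures how well a feed distinguishes these two cases. A wrong consensus can persist only if it is rare enough to be mistaken for an unusual sample from a correct one. The trade-off that DH identify therefore has an exact worst-case form for large samples.

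**Corollary 1.** *The exponent $I$ is strictly increasing on $[0,\lambda_\infty]$ and strictly decreasing on $[\lambda_\infty,1]$. Moreover $I(\lambda_\infty)<4I(0)$, and $I(\lambda_\infty)/I(0)\to4$ as $q\downarrow1/2$.*

## 5 Overview of Techniques

### 5.1 Building the Two Feedback Effects

The seeds start society on one of four main *branches*. Up to swapping the states, branch $j$ has state $(-1)^j$ and keeps $p(t)$ near a point $p_j$, where $p_1<p_2<p_3<p_4<1/2$. Branch 1 is the correct consensus and is by far the most likely. Branch 2 is the wrong consensus.

As $k$ rises, the best explanation of a sample passes through the four branches in order. Best responses therefore go from negative to positive, back to negative, and to positive again. The downward step holds branches 3 and 4 in place.

We choose the width of the first positive region so that branch 3 is barely stable. Its restoring rate is $\kappa_3\asymp K^{1/4}$, compared with $\kappa_4\asymp K^{1/2}$ for branch 4. We then place the last cutoff $k^*$ slightly above both branches. The action $v=\pm1$ at this cutoff pushes branch 4 harder, because branch 4 is closer to it. The ratio of the two pushes diverges, but more slowly than $K^{1/4}$.

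Let $A_jy_j$ be the displacement of branch $j$. In logarithmic time, the system resembles
$$\dot y_3=\kappa_3(v-y_3),\qquad \dot y_4=\kappa_4(v-y_4),\qquad v=\operatorname{sgn}(A_4y_4-A_3y_3),$$
with $\kappa_4A_4\gg\kappa_3A_3$ and $A_4\ll A_3$.

### 5.2 Ruling Out Convergence

Since $A_4\ll A_3$, no action at the cutoff can remain optimal forever. This alone does not rule out convergence, because agents might alternate so quickly that they act like a constant mixed strategy. Approximation by a differential equation cannot exclude such behavior either.

We instead study the increments of the exact gain $G_t(1,k^*)$. The gain moves away from zero until branch 4 has completed most of its adjustment, and this forces long spells. Exact indifference is removed by perturbing one seed probability, in which all the gains are polynomials.

## 6 Concluding Discussion

With known positions, steady states can disappear above the critical weight, although accuracy still obeys a sharp bound.

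**Size of the Cycles.** Our oscillations are very small, especially on the most likely branch. Some restriction of this kind is unavoidable. By (2) and Theorem 2, the long-run expected distance of $r(t)$ from $1-a(1-q)$ is exponentially small in $K$. For fixed $q$, $C$, and $\lambda$, large feeds cannot support cycles that are both wide and likely.

**Other Seeds and Small Samples.** Theorem 1 rules out a convergence theorem covering all the seeds that DH allow. It does not decide what happens above $\lambda^*_K$ for small $K$, or when all seeds have precision $q$ and score one.

## A Proofs

### A.1 Preliminaries

Condition on the state and on the seeds, whose total score is $S_0\ge n_0$. The positive share of total score and the positive share of the pool are running averages, with respective step sizes
$$\gamma_t=\frac{C+1}{S_0+(C+1)(t+1)},\qquad \gamma'_t=\frac1{n_0+t+1}.$$
Combining their updates with weights $\lambda$ and $1-\lambda$ gives
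$$p(t+1)-p(t)=\gamma_t\big[h^\omega_{\sigma_t}(p(t))+\delta_t\big]+M_{t+1}.\tag{3}$$
Here $M_{t+1}$ is a martingale difference, and
$$|\delta_t|=(1-\lambda)\,|\gamma'_t/\gamma_t-1|\,|z(t)-q|.$$
Thus $|\delta_t|\le(S_0/n_0)|z(t)-q|$ and $\delta_t=O(1/t)$. Both $|M_{t+1}|$ and $|p(t+1)-p(t)|$ are at most $(C+1)/(n_0+t+1)$. In particular, $\sum_tM_t$ converges almost surely.

**Lemma 1.** *The following statements hold path by path, as do their mirror images for upper barriers.*

*(i) Suppose that, from date $T$ on, every increment of $p$ and every sum of consecutive terms $M_t$ is at most $\epsilon$ in absolute value. Suppose also that the bracket in (3) is nonnegative whenever $t\ge T$ and $p(t)\in[\alpha-2\epsilon,\alpha]$. If $p(T)\ge\alpha$, then $p(t)\ge\alpha-2\epsilon$ for all $t\ge T$.*

*(ii) Suppose that $\sum_t M_t$ converges and that $h^\omega_{\sigma_t}(p(t))\ge\eta>0$ at all late dates with $p(t)\le\alpha$. Then $\liminf p(t)\ge\alpha$.*

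*Proof.* (i) Suppose not. Let $t_2>T$ be the first date with $p(t_2)<\alpha-2\epsilon$, and let $t_1$ be the last earlier date with $p(t_1)\ge\alpha$. Then $p(t_1+1)\ge\alpha-\epsilon$, and the bracket is nonnegative at dates $t_1+1,\dots,t_2-1$. Summing (3) gives $p(t_2)\ge\alpha-2\epsilon$, a contradiction.

(ii) Since $\delta_t\to0$ and $\sum\gamma_t=\infty$, we have $p(t)\ge\alpha$ infinitely often. For any $\epsilon>0$, part (i) applies from a sufficiently late such date. ∎

Write $\operatorname{logit}p=\log\frac p{1-p}$. When strategies are state symmetric, the process $r(\cdot)$ has the same law in both states, so
$$G_t(s,k)=\mathbb E\big[q_sB_k(r(t))-q_{-s}B_{K-k}(r(t))\big].\tag{4}$$
For $r\in(0,1)$, the integrand has the sign of $s\operatorname{logit}q+(2k-K)\operatorname{logit}r$.

### A.2 Proof of Proposition 1

Condition on $\omega=1$ and drop the superscript on $h$. Let $\Sigma_1$ be the set of state-symmetric strategies that satisfy $e_\sigma(1,k)\ge e_\sigma(-1,k)$ for all $k$ and, if $K$ is even, agree with the majority rule at $k=K/2$. Let $\Sigma_2\subseteq\Sigma_1$ consist of those that choose $U_k$ at $(1,k)$ for all $k\ge K/2$. Both sets are compact. We use three results of DH, restated for the drift.

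1. For $0<\lambda<\lambda^*_K$, the function $h_{\rm maj}$ has exactly one zero $r^*$, and $r^*>q$ (Part 2 of the proof of their Theorem 2).
2. For $\sigma\in\Sigma_1$, we have $h_\sigma(p)\ge h_{\rm maj}(p)$ whenever $aq\le p\le1/2$ (their Lemma 3).
3. For $\sigma\in\Sigma_2$, the function $h_\sigma$ has no zero in $(1/2,q]$ (their Lemma 4).

Also, every drift is positive on $[0,aq)$ and negative at $1$.

For $t\ge1$, we have $r(t)\in(0,1)$ with positive probability. So (4) gives $G_t(1,k)>G_t(-1,k)$, and $G_t(s,K/2)$ has the sign of $s$. Hence $\sigma_t\in\Sigma_1$. By the first two results and compactness, the drifts are uniformly positive on $[0,1/2+\eta]$ for some $\eta>0$. Lemma 1(ii) gives $\liminf r(t)\ge1/2+\eta$ almost surely.

By (2), $\limsup r(t)\le1-a(1-q)<1$. Fatou's lemma applied to (4) now gives $G_t(1,k)>0$ for all $k\ge K/2$ at late dates. Late strategies therefore lie in $\Sigma_2$. By the third result and compactness, their drifts are uniformly positive on $[0,q+\eta']$ for some $\eta'>0$. Hence $\liminf r(t)\ge q+\eta'$.

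Applying (4) again gives $G_t(-1,k)>0$ for all $k>K/2$ at late dates. Late agents thus use the majority rule, and Lemma 1(ii), applied on both sides of $r^*$, gives $r(t)\to r^*$. Since $\lambda>0$ and $z(t)\to q$, viral accuracy converges to the corresponding steady state. ∎

### A.3 The Construction

Fix $q$, $C$, and $\lambda>\lambda_\infty$. Put $p_1=a(1-q)$ and $p_2=aq<1/2$, and let $\omega_j=(-1)^j$.

Choose $d\in(p_2,1/2)$ with $2D(d\|p_2)<D(d\|p_1)$. Every $d$ close enough to $p_2$ will do. Set $I_d=D(d\|p_1)-D(d\|p_2)$, so that $2I_d>D(d\|p_1)$. Then choose $d_0\in(0,p_1)$ and $d_1\in(d,1/2)$ with
$$D(d_0\|p_1)<D(d\|p_1),\qquad D(d\|p_1)+D(d_1\|d)<2I_d.\tag{5}$$

In Sections A.3 and A.4, asymptotic notation refers to $K\to\infty$ with these numbers fixed, and it is uniform in dates and strategies. The letter $c$ denotes a positive constant that may change from line to line. We write $f\asymp g$ if $f/g$ stays between two positive constants.

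We use the standard facts
$$B_k(p)=e^{-KD(k/K\|p)+O(\log K)},\qquad B_k'(p)=\frac{k-Kp}{p(1-p)}B_k(p),\qquad |B_k'(p)|\le K.$$
Every sum $\sum_k c_kB_k$ with coefficients in $[0,1]$ has second derivative $O(K^2)$.

**Step 1: Two stable points with different restoring rates.** Let
$$\ell_0=\operatorname{logit}q,\qquad \ell_1=\operatorname{logit}p_2-\operatorname{logit}p_1,\qquad \bar\ell=\operatorname{logit}d-\operatorname{logit}p_2.$$
Fix $\xi\in(0,1)$ such that none of $\xi\pm\ell_0/\ell_1$ and $\xi\pm\ell_0/\bar\ell$ is an integer. With $m=\lfloor Kd\rfloor$ and a positive integer $w$, define
$$P_w=\{(s,k):\ m-w+\xi-s\ell_0/\ell_1<k<m+\xi+s\ell_0/\bar\ell\,\},$$
$$F^\omega_w(p)=aq_\omega+b\sum_{(s,k)\in P_w}q_{\omega s}B_k(p)-p.$$

**Lemma 2.** *There are $w\asymp K^{1/2}$ and points $\tilde p_3,\tilde p_4=d+O(K^{-1/2})$ with $\tilde p_4-\tilde p_3\asymp K^{-1/2}$, such that $F_w^{\omega_j}(\tilde p_j)=0$ for $j=3,4$ and*
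$$-(F_w^{\omega_3})'(\tilde p_3)\asymp K^{1/4},\qquad -(F_w^{\omega_4})'(\tilde p_4)\asymp K^{1/2}.$$

*Proof.* Let $\nu=\sqrt{Kd(1-d)}$ and substitute $p=d+y\nu/K$. If $w/\nu\to W>0$, then $F_w^\omega$ converges as a function of $y$ to
$$f^\omega_W(y)=aq_\omega-d+b\,[\Phi(y+W)-\Phi(y)],$$
where $\Phi$ is the standard normal distribution function. The convergence is locally uniform, and so is that of the first two derivatives. This follows from the de Moivre–Laplace local limit theorem, the formula for $B_k'$, and the identity $\frac{d}{dp}\sum_{i\ge k}B_i(p)=(k/p)B_k(p)$.

The bracket has a nondegenerate global maximum at $y=-W/2$ and a negative derivative to the right of it. Since $p_1+b=1-aq>d>p_1$, there is a unique $W_*>0$ with $b[2\Phi(W_*/2)-1]=d-p_1$. The maximum of $f^{\omega_3}_{W_*}$ is then zero.

Let $\mu(w)$ be the maximum of $F_w^{\omega_3}$ over $|y+W_*/2|\le1$. It is nondecreasing in $w$. Its limit is negative if $w/\nu\to W<W_*$ and positive if $w/\nu\to W>W_*$. So the least $w_0$ with $\mu(w_0)\ge0$ satisfies $w_0/\nu\to W_*$. Near $w_0$, increasing $w$ by one adds one observation for each $s$, which raises $F_w^{\omega_3}$ by an amount $\asymp K^{-1/2}$ throughout the window. Take $w=w_0+1$, so that $\mu(w)\asymp K^{-1/2}$.

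The maximizer tends to $-W_*/2$. In a fixed neighborhood of that point, the second derivative in $y$ lies between two negative constants. Hence there is a zero at distance $\asymp K^{-1/4}$ to the right of the maximizer, with negative slope of order $K^{-1/4}$ in $y$. This gives $\tilde p_3$, because $dy/dp\asymp K^{1/2}$.

Finally, $f^{\omega_4}_{W_*}=f^{\omega_3}_{W_*}+p_2-p_1$ is positive at $-W_*/2$ and tends to $p_2-d<0$ as $y\to\infty$. It therefore has a simple zero strictly to the right of $-W_*/2$. The nearby zero of $F_w^{\omega_4}$ is $\tilde p_4$. ∎

**Step 2: The pivotal observation.** Let
$$\Lambda=(\log K)^{2/3},\qquad k^*=m+\lceil K^{1/2}\Lambda\rceil,\qquad \zeta=\frac{K^{1/2}\Lambda}{d(1-d)}.$$
The choice of $\Lambda$ ensures that $\Lambda=o(\log K)$ and $\log K=o(\Lambda^2)$. Let $k^{**}$ be an integer nearest to
$$k^*+\frac{2\ell_0}{\operatorname{logit}\tilde p_4-\operatorname{logit}\tilde p_3},$$
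so that $k^{**}-k^*\asymp K^{1/2}$.

Uniformly for $p=d+O(K^{-1/2})$,
$$-\log B_{k^*}(p)\asymp\Lambda^2,\qquad B'_{k^*}(p)=(1+o(1))\,\zeta B_{k^*}(p).\tag{6}$$
For such $p$ and $k\ge k^*$, the ratio $B_{k+1}(p)/B_k(p)=\frac{(K-k)p}{(k+1)(1-p)}$ is at most $1-c\Lambda K^{-1/2}$. Therefore
$$B_{k^{**}}(p)+\sum_{k>Kd_1}B_k(p)=o(B_{k^*}(p)).\tag{7}$$
Since $B_k(p)/B_{k^*}(p)$ increases in $p$ for $k>k^*$, the bound (7) also holds at all smaller $p>0$.

Define
$$P=P_w\cup\{(1,k):k^*<k\le Kd_1\}\cup\{(-1,k):k^{**}<k\le Kd_1\}.$$
Call an observation *prescribed* if $Kd_0\le k\le Kd_1$ and it is neither $(1,k^*)$ nor $(-1,k^{**})$. Call a state-symmetric strategy *admissible* if it endorses only positive signals on $P$ and only negative signals at all other prescribed observations. For large $K$ these requirements are feasible. They are consistent with symmetry because $d_1<1/2$. Write $v(\sigma)=2e_\sigma(1,k^*)-1$.

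Consider the reference drift
$$\bar h^\omega(p)=aq_\omega+b\sum_{(s,k)\in P}q_{\omega s}B_k(p)+\tfrac12bq_\omega B_{k^*}(p)-p.$$
For $p=d+O(K^{-1/2})$, the difference $\bar h^\omega-F^\omega_w$ and its derivative are $O(e^{-c\Lambda^2})$, which is smaller than every power of $K$. So for $j=3,4$, the function $\bar h^{\omega_j}$ has a zero $p_j=\tilde p_j+O(e^{-c\Lambda^2})$. Its slope there is $-\kappa_j$, where $\kappa_3\asymp K^{1/4}$ and $\kappa_4\asymp K^{1/2}$.

Set $A_1=A_2=K^{-2}$ and
$$\beta_j=B_{k^*}(p_j),\qquad A_j=\frac{bq_{\omega_j}\beta_j}{2\kappa_j}\qquad(j=3,4).$$
By (6), $-\log A_j\asymp\Lambda^2$ for $j=3,4$, and $\log(\beta_4/\beta_3)\asymp\zeta(p_4-p_3)\asymp\Lambda$. This gives the two comparisons that drive the cycles:
$$\frac{\kappa_3A_3}{\kappa_4A_4}\asymp\frac{\beta_3}{\beta_4}\to0,\qquad \frac{A_3}{A_4}\asymp K^{1/4}\frac{\beta_3}{\beta_4}\to\infty.\tag{8}$$

The intervals $J_j=[p_j-3A_j,\,p_j+3A_j]$ are disjoint and lie in $(0,1/2)$. For every admissible $\sigma$ and $|y|\le3$,
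$$h^{\omega_j}_\sigma(p_j+A_jy)=\begin{cases}A_j\,(-y+o(1)),&j=1,2,\\ \kappa_jA_j\,(v(\sigma)-y+o(1)),&j=3,4.\end{cases}\tag{9}$$
For $j=1,2$, this holds because observations that can lead to a positive endorsement have probability $O(e^{-cK})$. For $j=3,4$, samples with $k<Kd_0$ have probability $O(e^{-cK})$, so (7) gives
$$h_\sigma^{\omega_j}=\bar h^{\omega_j}+\tfrac12bq_{\omega_j}v(\sigma)\beta_j+o(\beta_j)\quad\text{on }J_j.$$
Now expand $\bar h^{\omega_j}$ around $p_j$. The remainder is $O(K^2A_j^2)=o(\kappa_jA_j)$.

**Step 3: The seeds.** Let $\ell_j=\operatorname{logit}p_{j+1}-\operatorname{logit}p_j$ for $j=2,3$, so that $\ell_2\to\bar\ell$ and $\ell_3\asymp K^{-1/2}$. Set $\pi_1=1$ and write $T_j(k)=\pi_jB_k(p_j)$. The function $\log[B_k(p_{j+1})/B_k(p_j)]$ is affine in $k$ with slope $\ell_j$, so we can define $\pi_2,\pi_3,\pi_4$ by
$$\begin{aligned}\log(T_2/T_1)&=\ell_1(k-m+w-\xi),\\ \log(T_3/T_2)&=\ell_2(k-m-\xi),\\ \log(T_4/T_3)&=\ell_3(k-k^*)-\ell_0.\end{aligned}\tag{10}$$
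Evaluating at $k=m$ gives $\pi_2=e^{-KI_d+o(K)}$ and $\pi_3,\pi_4=e^{-KD(d\|p_1)+o(K)}$. Hence $\Pi:=\pi_2+\pi_3+\pi_4=e^{-KI_d+o(K)}$. Apply (5), using $T_1$ for $k\le Kd$ and $T_3$ for $k>Kd$, to obtain
$$\Pi^2\le e^{-cK}\max_jT_j(k)\qquad(Kd_0\le k\le Kd_1).\tag{11}$$

An *ordinary* seed is correct with probability $q$. If it is incorrect, its score is one. If it is correct, its score is supported on at most two positive integers and has mean $1+C/q$.

Let $r_j=p_j$ for even $j$ and $r_j=1-p_j$ for odd $j$. Then $r_1=aq+b$ and $r_2,r_3,r_4\in[aq,r_1)$. So the equation
$$\lambda\,\frac{q+C}{1+C+\rho_j}+(1-\lambda)q=r_j$$
has the solution $\rho_1=0$ and solutions $\rho_2,\rho_3,\rho_4>0$. A *heavy* seed of type $j\in\{2,3,4\}$ is incorrect and has score $\lceil\rho_jn_0\rceil$.

For a parameter $\tau\in[0,1]$, let each seed be heavy of type $j$ with probability $\tau\pi_j/n_0$, and ordinary otherwise. *Branch 1* is the event that no seed is heavy. *Branch $j$*, for $j\ge2$, is the event that exactly one seed is heavy and it has type $j$. The law of the seeds conditional on a branch does not depend on $\tau$.

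**Lemma 3.** *Fix a large $K$ and $\epsilon>0$. For all large $n_0$, the following holds under every sequence of admissible strategies. Conditional on branch $j$ and state $\omega_j$, with probability at least $1-\epsilon$ we have $p(t)\in J_j$ for all $t$.*

*Proof.* Let $n_0\to\infty$. By the law of large numbers, $p(0)\to p_j$ and $S_0/n_0\to1+C+\rho_j$ in probability. The correctness indicators of the ordinary seeds and the private signals form an i.i.d. sequence. The strong law thus gives $\sup_t|z(t)-q|\to0$, and hence $\sup_t|\delta_t|\to0$, in probability.

The increments of $p$ are at most $(C+1)/n_0$. Doob's inequality gives
$$\mathbb E\Big[\sup_t\Big|\sum_{i\le t}M_i\Big|^2\Big]\le\frac{4(C+1)^2}{n_0}.$$
All these bounds are uniform over strategies. By (9), on $2A_j\le|p-p_j|\le3A_j$ the drift points toward $p_j$, and its magnitude is bounded below independently of $n_0$. Apply Lemma 1(i) at the barriers $p_j\pm2A_j$. ∎

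We now fix $n_0$. The interval $[r_1-3A_1,r_1+3A_1]$ lies in $(q,1)$. On this interval, $s\operatorname{logit}q+(2k-K)\operatorname{logit}r$ never vanishes, because $2k-K$ is an integer. So the integrands in (4) are bounded away from zero there, say by $\epsilon_0\in(0,1]$. Fix $n_0\ge K$ for which Lemma 3 holds with some $\epsilon<\min\{\Pi^2,\epsilon_0/2\}$.

Take $\tau\in[1-\Pi,1]$ and any sequence of admissible strategies. Let $\Omega_j$ be the event that branch $j$ occurs and $|r(t)-r_j|\le3A_j$ for all $t$. By symmetry, it is independent of $\omega$. On $\Omega_j$, we have $p(t)\in J_j$ in state $\omega_j$, and $1-p(t)\in J_j$ in the other state. The probability of two or more heavy seeds is at most $\Pi^2$. Hence
$$\mathbb P[\Omega_j]=\pi_j(1+O(\Pi)),\qquad \mathbb P\big[\textstyle\bigcup_j\Omega_j\big]=1-O(\Pi^2).\tag{12}$$

**Step 4: Best responses are admissible.**

**Lemma 4.** *Let $K$ be large and $\tau\in[1-\Pi,1]$. If $\sigma_0,\dots,\sigma_{t-1}$ are admissible, then $G_t$ is positive on $P$ and negative at all other prescribed observations.*

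*Proof.* Extend the strategies to an infinite admissible sequence, which does not affect $G_t$. For $p\in J_j$ and $k\le Kd_1$,
$$\frac{B_k(p)}{B_k(p_j)}=1+O(1/K),\qquad \frac{B_k(1-p)}{B_k(p)}=\Big(\frac p{1-p}\Big)^{K-2k}\le e^{-cK}.$$
Splitting (1) over the events $\Omega_j$ and using (11) and (12) gives, for $Kd_0\le k\le Kd_1$,
$$G_t(s,k)=q_s(T_2+T_4)-q_{-s}(T_1+T_3)+O\big(K^{-1}\max_jT_j\big).$$
We read off the sign from (10) in three ranges.

If $k\le m-w/2$, then $T_4\le T_3=o(T_2)$. The quantity
$$\log\frac{q_sT_2}{q_{-s}T_1}=\ell_1(k-m+w-\xi)+s\ell_0$$
is bounded away from zero by the choice of $\xi$, so it determines the sign. In this range it is positive exactly on $P_w$.

If $m-w/2<k\le m+w$, then $T_1=o(T_2)$ and $T_4\le e^{-c\Lambda}T_3$. The sign is determined by
$$\log\frac{q_sT_2}{q_{-s}T_3}=\ell_2(m+\xi-k)+s\ell_0.$$
Since $\ell_2\to\bar\ell$, this too is bounded away from zero, and in this range it is positive exactly on $P_w$.

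If $k>m+w$, then $T_1\le T_2\le e^{-c\sqrt K}T_3$. Here
$$\log\frac{q_sT_4}{q_{-s}T_3}=\ell_3(k-k^*)+(s-1)\ell_0.$$
We have $|k^{**}-k^*-2\ell_0/\ell_3|\le1/2+o(1)$. At prescribed observations in this range, the logarithm is therefore positive exactly on $P$. Its absolute value is at least $\ell_3/3\asymp K^{-1/2}$, which dominates the relative error $O(1/K)$. ∎

### A.4 Proof of Theorem 1

**Part (a).** Fix a finite sequence of pure admissible strategies $\sigma_0,\dots,\sigma_{t-1}$ and any observation $(s,k)$. Then $G_t(s,k)$ is a polynomial in $\tau$. At $\tau=0$, branch 1 is certain, so (4) and Lemma 3 give
$$|G_t(s,k)|\ge(1-\epsilon)\epsilon_0-\epsilon>0.$$
The polynomial is thus not identically zero. There are countably many such polynomials. Choose $\tau\in[1-\Pi,1]$ that is a root of none of them.

We argue by induction on $t$. Suppose the equilibrium strategies before date $t$ are uniquely determined, pure, and admissible. Then $G_t$ vanishes nowhere, so the date-$t$ agent has a unique best response, which is pure. It is state symmetric because $G_t(-s,K-k)=-G_t(s,k)$, and it is admissible by Lemma 4.

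**Part (b).** In this equilibrium, write $G_t=G_t(1,k^*)$ and $v_t=v(\sigma_t)=\operatorname{sgn}G_t$. By (10),
$$Q:=q\pi_4\beta_4=(1-q)\pi_3\beta_3.$$
For $j=3,4$, define
$$y_j(t)=\frac{p(t)-p_j}{A_j},\qquad Y_j(t)=\mathbb E_{\omega_j}[\,y_j(t)\mid\Omega_j\,]\in[-3,3].$$

Consider all cases other than $\Omega_3$ in state $-1$ and $\Omega_4$ in state $1$. By the bounds in the proof of Lemma 4, these cases contribute $O(e^{-c\sqrt K}Q)$ to the expectations of $B_{k^*}(p(t))$. The same holds for $|B'_{k^*}(p(t))|$, since $|B'_{k^*}|=O(K)B_{k^*}$ on each $\Omega_j$ and $|B'_{k^*}|\le K$ elsewhere. Both $e^{-c\sqrt K}$ and $\Pi$ are $o(A_4)$.

For $j=3,4$ and $|y|\le3$, equation (6) gives
$$B_{k^*}(p_j+A_jy)=\beta_j\,[1+\zeta A_j(y+o(1))].$$
When we substitute this into (1), the two constant terms cancel by the definition of $Q$. Using (8), we obtain
$$G_t=Q\zeta\,[A_4Y_4(t)-A_3Y_3(t)+o(A_3)]=-Q\zeta A_3\,[\,Y_3(t)+o(1)\,].\tag{13}$$

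Next we compute the increments of $G_t$. The seed scores are bounded and $M_{t+1}$ has conditional mean zero. So Taylor's theorem and (3) give
$$G_{t+1}-G_t=\frac1t\sum_{\omega}\omega\,q_\omega\,\mathbb E_\omega\big[B'_{k^*}(p(t))\,h^\omega_{\sigma_t}(p(t))\big]+O_K(t^{-2}),$$
where the constant in $O_K$ may depend on $K$ and the seed distribution, but not on $t$. The martingale term has now been removed, so we may split these expectations over the events $\Omega_j$. By (6), (9), and $|h^\omega_\sigma|\le1$, the sum over $\omega$ equals
$$Q\zeta\,\big[\kappa_4A_4(v_t-Y_4(t)+o(1))-\kappa_3A_3(v_t-Y_3(t)+o(1))\big].$$
By (8), this yields
$$t\,(G_{t+1}-G_t)=Q\zeta\kappa_4A_4\,[\,v_t-Y_4(t)+o(1)\,]+O_K(1/t).\tag{14}$$
Fix $K$ so large that the $o(1)$ terms in (9), (13), and (14) are at most $1/4$ in absolute value.

*There are infinitely many switches.* Suppose $v_t=v$ at all late dates. On $\Omega_3$ in state $-1$, equation (9) and Lemma 1(ii) give $\liminf v\,y_3(t)\ge1/2$ almost surely. Hence $\liminf vY_3(t)\ge1/2$. By (13), $vG_t<0$ at late dates, which contradicts $v=\operatorname{sgn}G_t$.

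*Switches are far apart.* Call $t$ a switching date if $v_{t+1}=-v_t$. At such a date, $v_t(G_{t+1}-G_t)<0$. If $t$ is large, (14) then forces $v_tY_4(t)\ge1/2$. Consecutive late switching dates $t<t'$ have $v_{t'}=-v_t$, so $|Y_4(t')-Y_4(t)|\ge1$. On every path, $|p(t')-p(t)|\le(C+1)\log(t'/t)$. Therefore
$$\log(t'/t)\ge A_4/(C+1).\tag{15}$$

**Part (c).** We first show that behavior at $k<Kd_0$ is eventually constant. In state $1$, all limit points of $p(t)$ are at least $p_2$ by (2), and $B_k$ is decreasing on $[k/K,1]$. Thus $\limsup_t\mathbb E_1[B_k(p(t))]\le B_k(p_2)$. The event $\Omega_1$ gives $\mathbb E_{-1}[B_k(p(t))]\ge B_k(p_1)/2$. Since $k<Kp_1$,
$$B_k(p_2)/B_k(p_1)\le e^{-KD(p_1\|p_2)}.$$
For large $K$, it follows that $G_t(s,k)<0$ at all late dates.

Late strategies can therefore differ only at $(1,k^*)$, at $(-1,k^{**})$, and at $k>Kd_1$. Let $i$ and $i'$ be late dates with $v_i=1$ and $v_{i'}=-1$. By (7), for every $p\in\bigcup_jJ_j$ and both states,
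$$h^\omega_{\sigma_i}(p)-h^\omega_{\sigma_{i'}}(p)\ge\tfrac12b(1-q)B_{k^*}(p)>0.\tag{16}$$

Now take a path in $\Omega_j$, in state $\omega_j$, on which $\sum_tM_t$ converges. Suppose $p(t)\to p$, so that $p\in J_j$. Sum (3) over a spell $t<i\le t'$ between consecutive switching dates. As the spell becomes later, both the left side and the martingale sum tend to zero. By (15), the total step size $\sum\gamma_i$ stays bounded away from zero.

The drifts are equicontinuous and $\delta_i\to0$. So the $\gamma_i$-weighted average of $h^{\omega_j}_{\sigma_i}(p)$ over the spell tends to zero. But (16) says that the averages over adjacent spells differ by at least a fixed positive amount. This is a contradiction.

By symmetry, $r(t)$ fails to converge almost surely on $\bigcup_j\Omega_j$, in both states. Since $z(t)\to q$, the same is true of $x(t)$. By (12), this event has probability at least $1-e^{-cK}$. ∎

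### A.5 Proof of Proposition 2

Consider $n$ agents with uniformly random, unknown positions. If all others use an admissible strategy, an agent's best response at $(s,k)$ is determined by the sign of $\frac1n\sum_{t<n}G_t(s,k)$. By Lemma 4, all her state-symmetric best responses are admissible.

These best responses form a nonempty convex set, and the correspondence has a closed graph. The set of admissible strategies is compact and convex. Kakutani's theorem thus gives an admissible symmetric equilibrium for each $n$, and a subsequence converges to an admissible limit equilibrium.

Under this limit strategy, $x(t)$ converges almost surely to one of finitely many steady states (DH, Proposition 2). By Lemma 3, $r(t)$ stays in $J_2$ with positive probability, and it stays in $J_4$ with positive probability. These intervals are disjoint and lie below $1/2$. For the last claim, take $k=m-\lfloor w/2\rfloor$ and $k'=m+w$. ∎

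### A.6 Proof of Theorem 2

Write $p_1=a(1-q)$ and $p_2=aq$, now for any $\lambda\in[0,1]$.

**Upper bound on the error.** Fix $\eta>0$ so small that $\theta:=\min\{p_2,1/2\}-\eta$ exceeds $p_1+\eta$. Let $g$ equal $0$ on $[0,\theta]$, equal $1$ on $[1-\theta,1]$, and be linear in between. Consider the strategy that endorses only positive signals with probability $g(k/K)$, and only negative signals otherwise. It is feasible once $K\theta\ge C$.

Suppose each sampled signal is incorrect with probability $p_1+bu$, where $u\in[0,1]$. Since $g(1-y)=1-g(y)$, the error of this strategy in either state is
$$R_K(u)=\sum_kB_k(p_1+bu)\,g(k/K).$$
We have $p_1+b=1-p_2<1-\theta$. So $u\mapsto g(p_1+bu)$ is convex on $[0,1]$, vanishes at $0$, and is less than one at $1$. Hence $g(p_1+bu)\le(1-2c)u$ for some $c\in(0,1/2]$ that does not depend on $K$.

The Bernstein polynomials of $g$ converge uniformly to $g$. For large $K$, this gives $R_K(u)\le(1-c)u$ on $[\eta,1]$. For $u\le\eta$, the Chernoff bound gives $R_K(u)\le e^{-KD(\theta\|p_1+\eta)}$. Thus
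$$R_K(u)\le(1-c)u+e^{-KD(\theta\|p_1+\eta)}\qquad(0\le u\le1).$$

Fix any seeds and any equilibrium. Every agent does at least as well as she would with this strategy. By (2) and bounded convergence,
$$\mathrm{err}_t\le(1-c)\,\mathbb E[u(t)]+e^{-KD(\theta\|p_1+\eta)}+o(1)\qquad(t\to\infty).$$
Since $\mathbb E[u(t)]=\frac1t\sum_{i<t}\mathrm{err}_i$, taking upper limits gives
$$\mathcal E_K(\lambda)\le c^{-1}e^{-KD(\theta\|p_1+\eta)}.$$
The exponent tends to $I(\lambda)$ as $\eta\downarrow0$. Also, (2) and Markov's inequality give
$$\limsup_t\mathbb P[r(t)\le1/2]\le \frac{b\,\mathcal E_K(\lambda)}{1/2-p_1}.$$

**Lower bound for $\lambda\le\lambda_\infty$.** In both states, all limit points of $p(t)$ lie in $[p_1,1-p_1]$. On this interval, $B_{\lfloor K/2\rfloor}\ge e^{-KD(1/2\|p_1)-o(K)}$. At the observation $(1,\lfloor K/2\rfloor)$, an agent's expected shares of incorrect endorsements in the two states sum to one. Hence, in every equilibrium,
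$$\liminf_t\mathrm{err}_t\ge\tfrac12(1-q)\,e^{-KI(\lambda)-o(K)}.$$

**Lower bound for $\lambda>\lambda_\infty$.** Use the seeds and equilibrium of Theorem 1. By (12), at every date $r(t)\in J_2$ with probability at least $\pi_2/2$. On this event $r(t)<1/2$, and an admissible strategy endorses only incorrect signals with probability $1-O(e^{-cK})$. So both $\mathrm{err}_t$ and $\mathbb P[r(t)\le1/2]$ are at least $e^{-KI_d-o(K)}$. Finally, $I_d\to D(p_2\|p_1)=I(\lambda)$ as $d\downarrow p_2$. ∎

### A.7 Proof of Corollary 1

The weight $a$ is strictly decreasing in $\lambda$. On $[0,\lambda_\infty]$, we have $I=D(1/2\|a(1-q))$, which strictly increases as $a$ falls. On $[\lambda_\infty,1]$, we have $I=D(aq\|a(1-q))$. This is a convex function of $a$ that vanishes at zero and is positive for $a>0$. It therefore strictly decreases as $a$ falls.

Put $y=2q-1$. Then
$$I(0)=-\tfrac12\log(1-y^2),\qquad I(\lambda_\infty)=-\tfrac12\log\frac{(1-y)(1+3y)}{(1+y)^2},$$
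so
$$2\,[4I(0)-I(\lambda_\infty)]=\log(1+3y)-3\log(1-y)-6\log(1+y).$$
The right side vanishes at $y=0$. Its derivative is $3\big[\frac1{1+3y}+\frac1{1-y}-\frac2{1+y}\big]$, which is positive on $(0,1)$ by strict convexity of the reciprocal. As $y\downarrow0$, we have $I(0)\sim y^2/2$ and $I(\lambda_\infty)\sim2y^2$. ∎
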